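# Learning Mixtures of Gaussians with Comparable Covariances and Smoothed Weights in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a mixture of $k$ Gaussians in $\mathbb R^n$ is believed to require superpolynomial time, even if all components have the same weight and the same unknown covariance. Smoothed analysis has avoided this obstacle by perturbing the means and covariances.

We show that for a large class of mixtures it is enough to perturb the $k$ mixing weights. The means are arbitrary. The covariances are unknown and may be badly conditioned, but they must agree with one another up to a constant factor. After an inverse polynomial perturbation of the weights, we learn the mixture in total variation with polynomial time and samples. No separation and no relation between $n$ and $k$ is needed. When the components are separated, we also recover their parameters.

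The main ingredient is a reflection identity for Hermite moments. It shows that a Gaussian with a random weight leaves a trace in the top singular space of a moment matrix, whatever the rest of the mixture is.

## 1 Introduction

A Gaussian mixture is a density $p=\sum_{i=1}^k\omega_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^n$. For fixed $k$ it can be learned in polynomial time (Belkin and Sinha, 2010; Moitra and Valiant, 2010). For growing $k$ there are statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017) and cryptographic ones (Bruna et al., 2021; Gupte et al., 2022). The hard instances, known as parallel pancakes, have a single unknown covariance shared by all components. Even with equal weights, statistical query algorithms need complexity $n^{\Omega(\log k)}$ on them (Diakonikolas et al., 2025).

The known worst-case algorithms reflect this. For a shared unknown covariance and separated components, Anderson et al. (2024), building on Buhai and Steurer (2023), cluster in time $n^{O(\log^2(1/\omega_{\min}))}f(1/\omega_{\min})$ for a rapidly growing $f$. If $I\preceq\Sigma_i\preceq O(1)I$, Chen and Kalavasis (2026) estimate the density in time $n^{O(\log^2(1/\omega_{\min})+\log(1/\epsilon))}$. Without that assumption their exponent is polynomial in $1/\omega_{\min}$. Polynomial time has been reached for a *known* common covariance, first under separation or boundedness assumptions (Liu and Li, 2022; Diakonikolas and Kane, 2025) and recently without them (Tuan and Hiep, 2026).

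Ge, Huang and Kakade (2015) asked whether *most* mixtures can be learned in polynomial time. They showed that this holds for $n\ge\Omega(k^2)$ once the means and covariances are randomly perturbed. Later work decomposes the moments of more components that are generic or random (Garg et al., 2020; Bafna et al., 2022). All these results put the components in general position. This excludes, for example, shared covariances and means lying on a curve. The only parameters that Ge, Huang and Kakade leave unperturbed are the weights, which suggests the opposite experiment.

**Question:** *If an adversary fixes the Gaussians, can we learn their mixture in polynomial time for most choices of the weights?*

**Our Results.** The answer is yes whenever the covariances are comparable to one another.

**Theorem 1.1** (informal statement of Theorem 3.3). *Suppose that $\Sigma_i\preceq O(1)\Sigma_j$ for all $i,j$, and that the weights are randomly perturbed by $\rho$. Then the mixture can be learned to total variation error $\epsilon$ in time polynomial in $n,k,1/\rho,1/\epsilon$ and the logarithm of the range of the parameters.*

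**Theorem 1.2** (informal statement of Theorem 3.4). *If the components also have inverse polynomially small overlap, their parameters can be recovered in polynomial time.*

This class contains all mixtures with a shared unknown covariance, and hence the pancakes. It also contains all well-conditioned mixtures.

Two limitations should be kept in mind. The degree of the polynomial is large and depends on the comparability constant, so we do not settle the question for unrestricted covariances. Also, the density produced in Theorem 1.1 is a sum of polynomials times Gaussians, and not itself a Gaussian mixture.

Several ideas come from earlier work:

- Finding the span of the components before the components themselves is the plan of Ge, Huang and Kakade.
- Building spans of high tensor powers one degree at a time is due to Liu and Li (2022). See also Diakonikolas and Kane (2025).
- Lowering the noise gradually, with warm starts read off from the score, appears in Gatmiry, Kelner and Lee (2024).
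- Approximating square roots of density ratios by polynomials, and then maximizing a likelihood over positive semidefinite matrices, is the method of Chen and Kalavasis (2026).
- The principle that a lower bound on the weights makes thin directions visible in the tails underlies Buhai and Steurer (2023).

To our knowledge, the new elements are the use of a random weight in Lemma 3.7 and the error-correcting loop built around it.

**Organization.** Section 2 fixes notation. Section 3 states the results and describes the moment structure. Section 4 outlines the algorithm, and Section 5 specifies each step with its guarantee. Appendices A to E contain the proofs.

## 2 Notations

**Vectors and Matrices.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $\mathrm i=\sqrt{-1}$. For a real symmetric $\Delta$, the root $\Delta^{1/2}$ has the same eigenvectors and is imaginary on the negative eigenspace. Distributions are identified with their densities. The standard Gaussian is $\gamma$, and its one-dimensional upper tail is $\bar\Phi$.

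**Constants.** With the parameters of Section 3.1, let $Q=\lceil C_0nkB/(\rho\epsilon\delta)\rceil$ and $J=\lceil\ln Q\rceil$. The constants $C,c$ and those in $O(\cdot)$ depend only on $\kappa$. We choose $C_0$ last, so $Q$ may be assumed large. Note that $e^{O(J)}=Q^{O(1)}$.

**Polynomials.** Let $\mathcal P_d$ be the real polynomials of degree at most $d$ in $z=(z_1,\dots,z_n)$, and let $\mathcal H_d$ be the homogeneous ones of degree $d$. A product of spaces means the span of the products of their elements. For a power series $f$, let $f_{\le d}$ be its truncation, and set
$$\langle P,f\rangle=P(\partial)f(0).$$
The associated norm satisfies $\|P\|^2=\mathbb E|P(\zeta)|^2$ for a standard complex Gaussian vector $\zeta$. For complex coefficients we keep the pairing bilinear and define the norm by this formula. The Hermite map
$$\mathrm{He}\,P(x)=\mathbb E_{y\sim\gamma}P(x+\mathrm iy)$$
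is an isometry into $L^2(\gamma)$. We also use Gaussian hypercontractivity: $\|f\|_{L^r(\gamma)}\le(r-1)^{d/2}\|f\|_{L^2(\gamma)}$ for $f\in\mathcal P_d$ and $r\ge2$.

**Lemma 2.1.** *Let $P\in\mathcal P_d$, $b\in\mathbb C^n$, and let $\Delta$ be real symmetric.*

*(a) If the degrees of $f_1,\dots,f_m$ sum to at most $d$, then $\|f_1\cdots f_m\|\le m^{d/2}\prod_l\|f_l\|$. If $|c|=1$, then $\|P(z+cz')\|\le2^{d/2}\|P\|$.*

*(b) We have $\|(b\cdot z)P\|\le\sqrt{d+1}\,\|b\|\|P\|$, $\ \|P(z+b)\|\le e^{\|b\|\sqrt d}\|P\|$, and*
$$\|(\tfrac12z^\top\Delta z)P\|^2\le(d+1)(d\|\Delta\|^2+\|\Delta\|_F^2)\|P\|^2 .$$

*(c) If $d+\|b\|^2+\|\Delta\|_F^2=O(J)$ and $\|\Delta\|=O(1)$, then $\|(e^{b\cdot z+z^\top\Delta z/2})_{\le d}\|\le Q^{O(1)}$.*

**Computation.** We count operations on real numbers, allowing elementary functions, sampling, eigendecomposition and standard convex programming. A space of polynomials is stored as an arithmetic circuit that computes a spanning set.

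Bilinear forms on such a space are estimated by sampling. Suppose the space has dimension $m$, and an unbiased estimator has second moment at most $V$ on pairs of unit vectors. By Chebyshev's inequality in an orthonormal basis, an average of $m^2V/(\xi^2\delta')$ copies has operator norm error at most $\xi$ with probability $1-\delta'$. The average can be computed from any spanning set. The null vectors of an accurate Gram estimate are exactly the linear dependencies in that set.

## 3 Main results

### 3.1 Smoothed Analysis of the Mixing Weights

**Definition 3.1** (Comparable Gaussians). The Gaussians $p^{(i)}=\mathcal N(\mu_i,\Sigma_i)$, $i\in[k]$, are *$\kappa$-comparable* if some matrix $\Sigma_\star$ satisfies $\Sigma_\star/\kappa\preceq\Sigma_i\preceq\Sigma_\star$ for all $i$. They have *range* $B\ge1$ if $\|\mu_i\|\le2^B$ and $2^{-B}I\preceq\Sigma_i\preceq2^BI$.

The algorithm is not given $\Sigma_\star$.

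**Definition 3.2** ($\rho$-smooth weights). After fixing the components, the adversary chooses $k$ distributions on $[0,1]$ with densities at most $1/\rho$. Independent values $a_1,\dots,a_k$ are drawn from them. The weights are $\omega_i=a_i/Z$, where $Z=\sum_ia_i$.

For example, the adversary may fix any probability vector $w$ and take $a_i$ uniform in $[w_i/2,\,w_i/2+\rho]$, where $\rho\le 1/2$. This moves the mixture by only $O(k\rho)$ in total variation.

**Theorem 3.3** (Main theorem). *Fix $\kappa\ge1$. There is an algorithm that, given $k,B,\rho,\epsilon,\delta$ and samples from a mixture $p$ of $\kappa$-comparable Gaussians of range $B$ with $\rho$-smooth weights, outputs a function $\hat p\ge0$ with*
$$\|\hat p-p\|_1\le\epsilon .$$
*It succeeds with probability at least $1-\delta$ over the weights, the samples and its own coins. Its time and sample complexity are $(nkB/(\rho\epsilon\delta))^{O(1)}$. Within the same time one can evaluate $\hat p$, and sample from a distribution within total variation distance $\epsilon$ of $p$.*

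Components may coincide in this model, so recovering parameters requires a further assumption.

**Theorem 3.4** (Parameter recovery). *There is $C=C(\kappa)$ with the following property. Suppose, in addition, that $\int\sqrt{p^{(i)}p^{(j)}}\le Q^{-C}$ for all $i\ne j$. Then, with the same complexity and success probability, one can recover every component to total variation error $\epsilon$ and every weight to error $\epsilon$, up to a permutation.*

For a shared covariance, this condition asks that the means be $\Omega(\sqrt{\log Q})$ apart in Mahalanobis distance.

### 3.2 Moment Structure of a Gaussian with a Random Weight

We take moments relative to a reference Gaussian, which we call a *frame*. A frame *fits* a component if, in coordinates where the frame is $\gamma$, the component is $\mathcal N(\mu,I+\Delta)$ with
$$C^{-1}I\preceq I+\Delta\preceq CI,\qquad\|\mu\|^2+\|\Delta\|_F^2\le CJ. \tag{1}$$
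Here $C$ is the constant provided by Lemma 5.1. The Hermite moments of the component form the functional $\lambda(P)=\mathbb E_{x\sim\mathcal N(\mu,I+\Delta)}\mathrm{He}\,P(x)$.

**Claim 3.5.** *Let $q(z)=\mu\cdot z+\frac12z^\top\Delta z$, and let $\zeta_\star=\mu+\Delta^{1/2}y$ with $y\sim\gamma$. Then $\lambda(P)=\langle P,e^q\rangle=\mathbb EP(\zeta_\star)$. Let $\Pi$ be the reflection that negates the negative eigenspace of $\Delta$, and put $\tilde P(z)=P(\mu+\Pi(z-\mu))$. Then every real $P$ satisfies*
$$\lambda\big((P\tilde P)^2\big)=\mathbb E|P(\zeta_\star)|^4. \tag{2}$$

If $\Delta$ has a negative eigenvalue, then $\lambda(P^2)$ can be negative. This is how the components of a pancake mixture cancel one another. Identity (2) recovers positivity, in the manner of reflection positivity in mathematical physics. The reflection depends on the component and is used only in the analysis.

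The next lemma says that a random weight prevents cancellation. Its exact version is the classical fact, used by Flanders (1962), that $A_1$ maps the kernel of a generic $A_0+aA_1$ into its image. We need a bound that depends neither on the dimension nor on $A_0$.

**Lemma 3.6.** *Let $A_0,A_1$ be real symmetric matrices with $\|A_1\|_F\le b$, and let $0<\beta\le b$. Call $a\in\mathbb R$ bad if some $v$ with $\|v\|\le1$ has $\|(A_0+aA_1)v\|\le\tau$ and $v^\top A_1v\ge\beta$. The bad values have Lebesgue measure at most $200\,\tau b^4/\beta^5$.*

Together these show that a polynomial nearly annihilated by the moment matrix of the mixture nearly vanishes at $\zeta_\star$. From now on, $d=2J$.

**Lemma 3.7.** *For every constant $c_0$ there is $\tau=Q^{-O(1)}$ with the following property. Fix a component satisfying (1) and any linear functional $L_0$ on $\mathcal P_{4d}$. For all $a$ outside a set of measure $Q^{-c_0}$, the following holds simultaneously for all functionals $L$ on $\mathcal P_{4d}$ and all unit $P\in\mathcal P_d$. If*
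$$\|L-L_0-a\lambda\|\le\tau\qquad\text{and}\qquad|L(PP')|\le\tau\|P'\|\quad\text{for all }P'\in\mathcal P_{3d},$$
*then $\mathbb E|P(\zeta_\star)|^2\le Q^{-c_0}$.*

Finally, we will need the square root of a component. Put
$$\mu'=(2I+\Delta)^{-1}\mu,\qquad\Delta'=\Delta(2I+\Delta)^{-1},\qquad q'(z)=\mu'\cdot z+\tfrac12z^\top\Delta'z .$$
Completing the square gives $\sqrt{\gamma\,\mathcal N(\mu,I+\Delta)}=b_0\,\mathcal N(\mu',I+\Delta')$ with $0<b_0\le1$. By Claim 3.5, we obtain the expansion
$$\sqrt{\mathcal N(\mu,I+\Delta)/\gamma}=b_0\,\mathrm{He}(e^{q'})\quad\text{in }L^2(\gamma). \tag{3}$$
Write $q'=W(\theta_1+\theta_2)$ with $\theta_e\in\mathcal H_e$. By Lemma 2.1(b), we can fix $W$ with $J\le W=O(J)$ so that multiplication by $\theta_e$ has norm at most $1/2$ on $\mathcal P_d$.

## 4 Algorithm Outline

Let $p_t=p*\mathcal N(0,s_tI)$, where $s_{t+1}=(1-Q^{-5})s_t$. We can sample from $p_t$ by adding noise to fresh samples of $p$. The algorithm maintains an estimate $\hat p_t\ge0$ with
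$$\|\hat p_t-p_t\|_1\le\epsilon_1,\qquad\text{where }\epsilon_1=Q^{-O(1)}. \tag{4}$$

The components of $p_t$ have precisions $\Lambda_i=(\Sigma_i+s_tI)^{-1}$. With $\Lambda=(\Sigma_\star+s_tI)^{-1}$, they satisfy $\Lambda\preceq\Lambda_i\preceq\kappa\Lambda$. The algorithm also maintains linear coordinates in which
$$K^{-1}I\preceq\Lambda\preceq KI,\qquad\text{where }K=2K_0,\quad K_0=2592\kappa^3. \tag{5}$$

We start from $s_0=4^BQ^2/\epsilon_1^2$, $\hat p_0=\mathcal N(0,s_0I)$ and the coordinates $x/\sqrt{s_0}$. Then (4) and (5) hold. We stop at the first $T$ with $s_T\le2^{-B}\epsilon_1/Q$, so that $T\le Q^7$ and $\|p_T-p\|_1\le\epsilon_1$. Each round has four steps.

**Step 1. Frame Finding.** From the derivatives of $\log\hat p_t$ at sample points, update the coordinates and list frames that fit all components.

**Step 2. Span Finding.** In each frame, use the moments of $\hat p_t$ to find spaces of polynomial dimension that contain $\theta_e^j$, for $j\le J$, up to error $Q^{-3}$.

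**Step 3. Amplification.** Multiply a constant number of these spaces. The result contains the square roots of the components of $p_{t+1}$ up to error $\epsilon_1^3$.

**Step 4. Fitting.** Obtain $\hat p_{t+1}$ by maximum likelihood on fresh samples.

Step 2 loses a polynomial amount of accuracy, and Step 3 wins back more than was lost. Errors therefore do not accumulate across rounds.

## 5 Implementing the Steps

The parameters are fixed in the order $N,h,\chi,\tau,\tau_0,R_0,\epsilon_1,M_1,M$. The last two are constants. The others are integer powers of $Q$. Each depends only on $\kappa$ and the earlier choices. Put $\omega_o=Q^{-4}$.

**Step 1 (a). Record local derivatives.** Work in the coordinates (5), and write $g=\nabla\log p_t$ and $H=-\nabla^2\log p_t$. Draw $x_1,\dots,x_N\sim p_t$. At each point compute
$$\hat g=D\hat p_t/\hat p_t,\qquad\hat H=\hat g\hat g^\top-D^2\hat p_t/\hat p_t,$$
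where $D$ denotes forward differences of step $h$. Add independent noise, uniform in $[-Q^{-3},Q^{-3}]$, to each entry, keeping the matrix symmetric. Call the results $g_l$ and $H_l$.

The list $(x_l,g_l,H_l)_{l\le N}$ is the *record*. The *exact record* of a mixture is defined in the same way, from its samples and its true derivatives, with the same added noise. The rest of Step 1 is a deterministic function of the record.

**Step 1 (b). Update the coordinates.** Let $X_0=\frac1N\sum_lH_l+Q^{-1}I$, and start with the subspace $E=\{0\}$. While some $l$ and some unit $v\perp E$ satisfy $v^\top H_lv>4\kappa\,v^\top X_0v$, add $v$ to $E$. Let the columns of $U$ be an orthonormal basis of the final $E$.

Put $\ell=\sqrt{2\ln(8\kappa/\omega_o)}$ and $\alpha=\omega_o\bar\Phi(2\sqrt\kappa\,\ell)/2$. Let $\hat\sigma(v)$ be the distance between the empirical upper quantiles of the numbers $v\cdot x_l$ at levels $\alpha$ and $\omega_o/4$, divided by $\ell$. By linear programming, find a symmetric $Y$ with
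$$\hat\sigma(Uy)^2/(16\kappa)\le y^\top Yy\le\hat\sigma(Uy)^2$$
for all $y$ in a net of the unit sphere with sufficiently small constant mesh. Set $X=X_0+UY^{-1}U^\top$. The next round uses the coordinates $X^{1/2}x$.

**Step 1 (c). List the frames.** Obtain $X_l$ by clipping the eigenvalues of $H_l$ to $[1/K,\kappa K]$. The frames are the Gaussians $\mathcal N(x_{l'}+X_l^{-1}g_{l'},\,X_l^{-1})$ for $l\ne l'$.

**Lemma 5.1** (Correctness). *Assume (5). Run Step 1 on the exact record of a mixture of the current components whose weights are at least $\omega_o$. With probability $1-O(Q^{-9})$, it takes time $Q^{O(1)}$, it finds $X$ with $X/K_0\preceq\Lambda\preceq K_0X$, and every component is fitted by one of the frames.*

**Lemma 5.2** (Stability). *Assume (5). Let $\bar p$ be a mixture of the current components that is within $L^1$ distance $h^3$ of both $p_t$ and $\hat p_t$. Then the law of the record is within total variation distance $Q^{-9}$ of the law of the exact record of $\bar p$.*

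Lemma 5.2 shows that the frames depend only on the leading digits of the weights. The remaining digits supply the randomness for Lemma 3.7.

**Step 2. Span Finding.** At the start of the algorithm, draw once a cutoff $R=R_0e^{u}$, with $u$ uniform in $[0,1]$. Fix a frame, use coordinates in which it is $\gamma$, and let $\hat F=\min(\hat p_t/\gamma,R)$. Define $\mathcal A:\mathcal P_d\to L^2(\gamma)$ by
$$(\mathcal AP)(y')=\mathbb E_{y,y''\sim\gamma}\Big[\hat F\Big(\frac{y+y'}{\sqrt2}\Big)P\big(\sqrt2(y+\mathrm iy'')\big)\Big].$$
With $c_1=\mathrm i$ and $c_2=-1$, define the quadratic forms
$$\mathcal E_e(P)=\|(\mathcal A\otimes\mathcal A)\,P(z+c_ez')\|^2 .$$

For $e=1,2$, let $S_{e,0}$ be the constants. For $j=1,\dots,J$, estimate $\mathcal E_e$ and the inner product on $\mathcal H_eS_{e,j-1}$ by sampling. Let $S_{e,j}$ be the span of their generalized eigenvectors with eigenvalue above $\tau_0$, keeping at most $2^{3d+1}R^4/\tau_0$ of them.

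**Lemma 5.3.** *Step 2 takes time $Q^{O(1)}$. Fix a frame that fits component $i$, the values $a_j\in[0,1]$ for $j\ne i$, and a number $R^*\ge Q^{-3}R_0$. These determine a set $\mathcal B$ of measure at most $\chi Q^{-11}$ with the following property. Suppose that $a_i\in[0,1]\setminus\mathcal B$, that $RZ=R^*$, and that $\hat p_t$ is any estimate satisfying (4). Then with probability $1-Q^{-10}$,*
$$\operatorname{dist}(\theta_e^j,S_{e,j})\le Q^{-3}\qquad(e=1,2;\ j\le J). \tag{6}$$

The circuit for $S_{e,j}$ adds one layer to the circuit for $S_{e,j-1}$, and it does not call $\hat p_t$. Its size therefore does not grow from round to round.

**Step 3. Amplification.** Let $\mathcal S=\mathcal P_2\sum_{e,j}S_{e,j}$ and $\mathcal W=\mathcal S^{2M_1M}$. This space has dimension $Q^{O(1)}$ and degree $O(J)$. Draw $Q^{O(1)}$ vectors $y_l\sim\gamma$, and let $\widehat{\mathrm{He}}\,f(x)$ be the average of $\operatorname{Re}f(x+\mathrm iy_l)$. Output $\mathcal V=\sqrt\gamma\cdot\widehat{\mathrm{He}}\,\mathcal W$.

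**Lemma 5.4.** *Put $\epsilon_2=\epsilon_1^3$. Suppose the frame fits component $i$ of $p_t$ and (6) holds. With probability $1-Q^{-10}$, the square root of component $i$ of $p_{t+1}$ is within $\epsilon_2$ of $\mathcal V$ in $L^2(\mathbb R^n)$.*

**Step 4. Fitting.** For each frame, find by sampling a basis of $\mathcal V$ whose Gram matrix is within $\epsilon_2$ of the identity. Collect these bases in a vector $v(x)\in\mathbb R^{N'}$. Consider the matrices $G$ that have one diagonal block per frame, trace one, and $G\succeq(\epsilon_2/N')I$. Maximize the log-likelihood of $f_G=v^\top Gv$ over these matrices on fresh samples from $p_{t+1}$. The maximizer is $\hat p_{t+1}$.

**Lemma 5.5.** *Suppose the square root of every component of $p_{t+1}$ is within $\epsilon_2$ of one of the spaces $\mathcal V$. Then Step 4 uses $Q^{O(1)}$ time and samples, and it achieves (4) at time $t+1$ with probability $1-Q^{-9}$.*

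## 6 Conclusion

For mixtures with comparable covariances, computational hardness requires finely tuned weights. No configuration of the components alone is hard.

The remaining question is whether comparability can be dropped. Steps 2 to 4 use it only through (1). For unrestricted covariances, one would need either a version of these steps that tolerates poorly conditioned frames, or a way to split components into pieces that a short list of frames can fit.

## Appendix A. Moment Structures

**Proof of Lemma 2.1.** (a) The polynomial $f_1(z^{(1)})\cdots f_m(z^{(m)})$ has norm $\prod_l\|f_l\|$. Unitary changes of variables preserve the norm, and setting variables to zero does not increase it. So $\prod_lf_l(z/\sqrt m)$ has norm at most $\prod_l\|f_l\|$. Rescaling $z$ costs at most $m^{d/2}$. For the second bound, note that $\zeta+c\zeta'$ has the law of $\sqrt2\zeta$.

(b) Multiplication by $z_l$ is adjoint to $\partial_l$ and has norm $\sqrt{d+1}$ on $\mathcal P_d$. By unitary invariance this gives the first bound. The second follows from $P(z+b)=e^{b\cdot\partial}P$.

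For the third, diagonalize $\Delta$, with eigenvalues $\delta_l$. Multiplication $\mathsf M$ by $\frac12z^\top\Delta z$ satisfies
$$\mathsf M^*\mathsf M=\mathsf M\mathsf M^*+\sum_l\delta_l^2\big(z_l\partial_l+\tfrac12\big).$$
Its squared norm on $\mathcal H_j$ therefore exceeds that on $\mathcal H_{j-2}$ by at most $j\|\Delta\|^2+\|\Delta\|_F^2$. Now sum over $j$.

(c) By (b), multiplying by the exponent and truncating is an operator of norm $O(J)$ on polynomials of degree at most $d$. Apply its exponential to $1$. ∎

**Proof of Claim 3.5.** On the generating function $P(z)=e^{\xi\cdot z}$, all three expressions for $\lambda(P)$ equal $e^{q(\xi)}$. Moreover, $\mu+\Pi(\zeta_\star-\mu)=\overline{\zeta_\star}$. Hence $\tilde P(\zeta_\star)=\overline{P(\zeta_\star)}$, which gives (2). ∎

**Proof of Lemma 3.6.** Let $m=\lfloor4b^2/\beta^2\rfloor+1\le5b^2/\beta^2$ and $r=4\tau m/\beta$. Suppose there are $m$ bad values $a_1,\dots,a_m$ at pairwise distance at least $r$. Let their witnesses be the columns $v_s$ of a matrix $V$.

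For $s\ne s'$, both $v_s^\top(A_0+a_sA_1)v_{s'}$ and $v_s^\top(A_0+a_{s'}A_1)v_{s'}$ are at most $\tau$ in absolute value. Hence $|v_s^\top A_1v_{s'}|\le2\tau/r=\beta/(2m)$. Gershgorin's theorem gives $V^\top A_1V\succeq(\beta/2)I$.

In particular the columns are independent. Let $A_1'$ be the compression of $A_1$ to their span. By Hadamard's inequality and the AM–GM inequality,
$$(\beta/2)^m\le\det(V^\top A_1V)=\det(V^\top V)\det A_1'\le(b^2/m)^{m/2}.$$
This contradicts $m>4b^2/\beta^2$. So fewer than $m$ intervals of length $2r$ cover the bad values, and $2rm\le200\tau b^4/\beta^5$. ∎

**Proof of Lemma 3.7.** On $\mathcal P_{2d}$ define the symmetric forms $A_0(f,f')=L_0(ff')$ and
$$A_1(f,f')=\lambda(ff')=\langle f(z)f'(z'),e^{q(z+z')}\rangle .$$
By Lemma 2.1, $\|A_1\|_F\le2^{2d}\|(e^q)_{\le4d}\|\le Q^{O(1)}$.

Let $L$ and $P$ satisfy the hypotheses. By Lemma 2.1 and (1), both $\|\tilde P\|$ and $\|P\tilde P\|$ are at most a fixed $V=Q^{O(1)}$. Put $v=P\tilde P/V$. For $f\in\mathcal P_{2d}$ we have $\tilde Pf\in\mathcal P_{3d}$, so
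$$|(A_0+aA_1)(v,f)|\le|L(P\cdot\tilde Pf)|/V+\tau\|vf\|\le2^{2d+1}\tau\|f\|.$$

Suppose that $\mathbb E|P(\zeta_\star)|^2>Q^{-c_0}$. Then (2) gives $A_1(v,v)\ge Q^{-2c_0}/V^2$. So $a$ is bad in the sense of Lemma 3.6, with $\beta=Q^{-2c_0}/V^2$ and tolerance $2^{2d+1}\tau$. This bad set does not depend on $L$ or $P$. Its measure is at most $Q^{-c_0}$ for a suitable $\tau=Q^{-O(1)}$. ∎

## Appendix B. Step 1: Frame Finding

In this appendix, $p=\sum_j\omega_jp^{(j)}$ denotes a mixture of the current components with all $\omega_j\ge\omega_o$, and (5) holds. Let
$$\phi_j=\omega_jp^{(j)}/p,\qquad u_j(x)=-\Lambda_j(x-\mu_j).$$
Let $\Gamma(x)\succeq0$ be the covariance of $u_j(x)$ when $j$ has law $\phi(x)$. Differentiating gives
$$g=\sum_j\phi_ju_j,\qquad H=\sum_j\phi_j\Lambda_j-\Gamma,\qquad\Lambda-\Gamma\preceq H\preceq\kappa\Lambda. \tag{7}$$

Put $d_{ij}^2=\|\mu_i-\mu_j\|^2+\|\Lambda_i-\Lambda_j\|_F^2$. If $r_l\in[1/\kappa,\kappa]$ are the eigenvalues of $\Lambda_i^{-1}\Lambda_j$, then
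$$-\ln\int\sqrt{p^{(i)}p^{(j)}}=\tfrac14(\mu_i-\mu_j)^\top(\Lambda_i^{-1}+\Lambda_j^{-1})^{-1}(\mu_i-\mu_j)+\tfrac12\sum_l\ln\frac{1+r_l}{2\sqrt{r_l}}=\Theta(d_{ij}^2). \tag{8}$$

**Claim B.1.** *Fix a constant $c_0$ and let $x\sim p^{(i)}$. With probability $1-Q^{-c_0}$, all $j$ satisfy*
$$\phi_j\le Q^{O(1)}e^{-cd_{ij}^2},\qquad\|u_j-u_i\|^2\le C(d_{ij}^2+J).$$
*On this event, $\sum_j\phi_jd_{ij}^2$, $\operatorname{tr}\Gamma$ and $\|g-u_i\|^2$ are all $O(J)$.*

*Proof.* We have $\phi_j\le\sqrt{\phi_j}\le\sqrt{p^{(j)}/(\omega_op^{(i)})}$. The first bound follows from (8) and Markov's inequality.

The function $\|u_j-u_i\|$ is $O(1)$-Lipschitz in $x$ and has mean $O(d_{ij})$. The second bound follows from Gaussian concentration.

For a large enough $C'$, the terms with $d_{ij}^2>C'J$ contribute at most $1$ to $\sum_j\phi_jd_{ij}^2$. So this sum is $O(J)$. Finally, $\operatorname{tr}\Gamma+\|g-u_i\|^2=\sum_j\phi_j\|u_j-u_i\|^2$. ∎

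**Claim B.2.** *For every $v$, we have $\Pr_{x\sim p}[v^\top H(x)v\ge v^\top\Lambda v/4]\ge Q^{-O(1)}$.*

*Proof.* The statement is affine invariant. So assume $\Lambda=I$, $\|v\|=1$ and $\max_jv\cdot\mu_j=0$. Let $f$ be the density of $r=v\cdot x$, and let $\psi=-(\ln f)'$. The components of $f$ have variances in $[1/\kappa,1]$. Hence for $r\ge0$,
$$\omega_oe^{-\kappa r^2/2}\le\sqrt{2\pi}f(r)\le\sqrt\kappa,\qquad\psi(r)\ge r.$$
It follows that $\int_0^\ell\psi=\ln(f(0)/f(\ell))\le\kappa\ell^2$. So $\psi(r_0)\le\kappa\ell$ for some $r_0\in[0,\ell]$. With $r_1=2\kappa\ell$, we get $\int_{r_0}^{r_1}\psi'\ge r_1/2$.

On the other hand, differentiating the marginal and using (7) gives
$$\psi'(r)=\mathbb E[v^\top Hv\mid r]-\operatorname{Var}(v\cdot g\mid r)\le\tfrac14+\kappa\Pr[v^\top Hv\ge\tfrac14\mid r].$$
So this conditional probability has integral at least $r_1/(4\kappa)$ over $[r_0,r_1]$. On that interval $f\ge Q^{-O(1)}$. ∎

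**Proof of Lemma 5.1.** We use the Vapnik–Chervonenkis theorem: for a class of VC dimension $m$, a sample of size $O((m+\log(1/\delta'))/\xi^2)$ estimates all probabilities within $\xi$ with probability $1-\delta'$. The events in Claim B.2 are halfspaces in the entries of $H(x)$. So for a large enough $N=Q^{O(1)}$, the following hold with probability $1-O(Q^{-9})$.

1. For every $v$, some $l$ has $v^\top H_lv\ge v^\top\Lambda v/5$. Also, all $H_l\preceq2\kappa\Lambda$.
2. Empirical probabilities of halfspaces in $\mathbb R^n$ are accurate to $\alpha/4$.
3. Every component generates at least two of the points, and every point satisfies Claim B.1.
4. The average of the $H(x_l)$ is within $Q^{-2}$ of $\mathbb EH=\mathbb E[gg^\top]\succeq0$ in Frobenius norm.

Item 4 is Chebyshev's inequality. The entries of $H$ have second moment $O(1)$ by (7) and Jensen's inequality.

*The subspace $E$.* Let $\bar\Gamma$ be the average of the $\Gamma(x_l)$. Then
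$$0\preceq X_0\preceq2\kappa\Lambda,\qquad X_0\succeq\Lambda-\bar\Gamma,\qquad\operatorname{tr}\bar\Gamma=O(J).$$
Each vector $v$ added to $E$ has $v^\top X_0v<v^\top\Lambda v/2$, and hence $v^\top\bar\Gamma v\ge1/(2K)$. These vectors are orthonormal, so $\dim E=O(J)$. A net of constant mesh therefore has size $Q^{O(1)}$, and can be obtained by normalizing lattice points. When the loop ends, item 1 gives
$$v^\top\Lambda v\le20\kappa\,v^\top X_0v\qquad\text{for all }v\perp E. \tag{9}$$

*The quantiles.* Scale $v$ so that $v^\top\Lambda^{-1}v=1$, and let $m^*=\max_jv\cdot\mu_j$. For $r\ge0$,
$$\omega_o\bar\Phi(\sqrt\kappa r)\le\Pr[v\cdot x>m^*+r]\le\bar\Phi(r).$$
We also have $\bar\Phi(\ell)\le\omega_o/8$ and $\bar\Phi(4\sqrt\kappa\ell)<\alpha/2$. By item 2, the two empirical quantiles lie in $m^*+[0,\ell]$ and $m^*+[2\ell,4\sqrt\kappa\ell]$. Thus, for every $v$,
$$v^\top\Lambda^{-1}v\le\hat\sigma(v)^2\le16\kappa\,v^\top\Lambda^{-1}v.$$

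So $Y_\star=U^\top\Lambda^{-1}U$ is feasible. Every feasible $Y$ agrees with it within a factor $16\kappa$ on the net, and hence $\|Y\|\le32\kappa K$. Since $I/K\preceq Y_\star\preceq KI$, a small enough constant mesh gives $Y_\star/(32\kappa)\preceq Y\preceq32\kappa Y_\star$.

*The new coordinates.* Let $X_\star=X_0+UY_\star^{-1}U^\top$, and write $|v|_A^2=v^\top Av$. Given $v$, put $v'=\Lambda^{-1}UY_\star^{-1}U^\top v$. Then $v-v'\perp E$, the vectors $v'$ and $v-v'$ are $\Lambda$-orthogonal, and $|v'|_\Lambda^2=v^\top UY_\star^{-1}U^\top v$. Hence $X_\star\preceq3\kappa\Lambda$. By (9),
$$|v|_\Lambda^2\le|v'|_\Lambda^2+40\kappa\big(|v|_{X_0}^2+2\kappa|v'|_\Lambda^2\big)\le81\kappa^2|v|_{X_\star}^2 .$$
Since $X$ is within a factor $32\kappa$ of $X_\star$, it is within a factor $K_0$ of $\Lambda$.

*The frames.* Condition on the labels of the points, and let $x_l,x_{l'}$ be the first two from component $i$. Clipping is the Frobenius projection onto a convex set that contains $\Lambda_i$. With $\Xi=X_l-\Lambda_i$, equation (7) gives
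$$\|\Xi\|_F^2\le\operatorname{tr}\big((H_l-\Lambda_i)\Xi\big)\le\Big(1+\sum_j\phi_j(x_l)d_{ij}\Big)\|\Xi\|_F+\kappa K\operatorname{tr}\Gamma(x_l).$$
So $\|\Xi\|_F^2=O(J)$. The mean $m$ of the frame satisfies
$$X_l(m-\mu_i)=\Xi(x_{l'}-\mu_i)+\big(g_{l'}-u_i(x_{l'})\big).$$
The point $x_{l'}$ is independent of $\Xi$, and $\|\Xi\|=O(1)$. So the first term has norm $O(\|\Xi\|_F+\sqrt J)$ with probability $1-Q^{-10}$. The second has norm $O(\sqrt J)$ by Claim B.1. Whitening the frame now gives (1). ∎

**Proof of Lemma 5.2.** The two sets of sample points can be coupled to agree except with probability $Nh^3$.

By (5), every partial derivative of $\bar p$ of order at most three has $L^1$ norm $O(1)$. Hence for multi-indices $|\nu|\le2$,
$$\|D^\nu\hat p_t-\partial^\nu\bar p\|_1\le O(h)+4h^3/h^2=O(h).$$
Let $x\sim\bar p$. By Markov's inequality, except with probability $O(n^2h^{1/4})$, all such $\nu$ satisfy
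$$|D^\nu\hat p_t-\partial^\nu\bar p|\le h^{3/4}\bar p,\qquad|\partial^\nu\bar p|\le h^{-1/4}\bar p$$
at $x$. The entries of $\hat g$ and $\hat H$ are then within $O(h^{1/4})$ of the true values for $\bar p$.

After the uniform noise is added, the laws of corresponding entries differ by $O(Q^3h^{1/4})$. It suffices to choose $h$ with $Nn^2Q^3h^{1/4}\le Q^{-10}$. ∎

## Appendix C. Step 2: Span Finding

We prove Lemma 5.3. For a function $F$, write $L_F(P)=\mathbb E_\gamma[F\,\mathrm{He}\,P]$.

**The operator $\mathcal A$.** We have
$$L_{\hat F}(PP')=\mathbb E_\gamma\big[(\mathcal AP)\,\mathrm{He}(P'(\sqrt2\,\cdot))\big].$$
Indeed, on the generating functions $P=e^{\xi\cdot z}$ and $P'=e^{\xi'\cdot z}$, both sides equal $\mathbb E_{x\sim\gamma}\hat F(x+\xi+\xi')$. Therefore
$$|L_{\hat F}(PP')|\le2^{3d/2}\|\mathcal AP\|\|P'\|\qquad\text{for }P'\in\mathcal P_{3d}. \tag{10}$$

The kernel $\hat F((y+y')/\sqrt2)$ is bounded by $R$, so $\|\mathcal A\|_F\le2^{d/2}R$. By Lemma 2.1(a), $\operatorname{tr}\mathcal E_e\le2^{3d}R^4$ on $\mathcal P_d$.

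To estimate $\mathcal E_e$, expand the square using two conditionally independent copies. This gives an unbiased estimator $\operatorname{Re}\big(w\,P(\sqrt8\zeta)\overline{P'(\sqrt8\zeta')}\big)$ of its bilinear form, which we symmetrize. Here $w\in[0,R^4]$ is a product of four values of $\hat F$, and $\zeta,\zeta'$ are standard complex Gaussians.

By Lemma 2.1(a), $\mathbb E|P(\zeta)|^4=\|P^2\|^2\le4^d\|P\|^4$. So $Q^{O(1)}$ samples estimate both $\mathcal E_e$ and the inner product to error $\xi=\tau_0/10$ in all $2J$ iterations, with probability $1-Q^{-10}$. On this event, $\mathcal E_e(P)\ge\tau_0\|P\|^2/2$ on the span of the eigenvectors above $\tau_0$. By the trace bound, the cap on the dimension discards nothing.

**The moments are nearly affine in $a_i$.** Let $F_j$ be component $j$ of $p_t$ divided by $\gamma$. Put $F_0=\sum_{j\ne i}a_jF_j$ and $L_0=L_{\min(F_0,R^*)}$. Note that $\lambda=L_{F_i}$ and that $L_0$ does not involve $a_i$. Since $RZ=R^*$,
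$$Z\min(p_t/\gamma,R)=\min(F_0,R^*)+a_iF_i-f,\qquad0\le f\le F_i\,\mathbf 1[F_0+F_i>R^*].$$
By Markov's inequality, the set in the indicator has $\gamma$-measure at most $k/R^*$.

For a constant $r>1$ close enough to $1$, we have $\|F_i\|_{L^r(\gamma)}\le Q^{O(1)}$. To see this, diagonalize $\Delta$. A coordinate with mean $m$ and variance $1+s$ contributes the factor
$$(1+s)^{(1-r)/2}\big(1-(r-1)s\big)^{-1/2}\exp\frac{r(r-1)m^2}{2(1-(r-1)s)}=e^{O(m^2+s^2)}$$
to $\mathbb E_\gamma F_i^r$, and (1) bounds the product.

Let $r'$ be the conjugate exponent of $r$. Hölder's inequality with exponents $r,2r',2r'$ and hypercontractivity bound the norm of $L_f$ on $\mathcal P_{4d}$ by $Q^{O(1)}(k/R^*)^{1/(2r')}$. Also, (4) gives $\|\hat F-\min(p_t/\gamma,R)\|_{L^2(\gamma)}^2\le R\epsilon_1$. Hence
$$\|ZL_{\hat F}-L_0-a_i\lambda\|\le Q^{O(1)}(k/R^*)^{1/(2r')}+k\sqrt{R\epsilon_1}. \tag{11}$$

Let $c_0$ be a large constant with $Q^{-c_0}\le\chi Q^{-11}$. Take $\tau$ and the exceptional set $\mathcal B$ from Lemma 3.7. Choose $R_0$, and then $\epsilon_1$, so that (11) is at most $\tau$. Put $\tau_1=\tau/(k2^{3d/2})$. By (10), for $a_i\notin\mathcal B$ and every unit $P\in\mathcal P_d$,
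$$\|\mathcal AP\|\le\tau_1\quad\Longrightarrow\quad\mathbb E|P(\zeta_\star)|^2\le Q^{-c_0}. \tag{12}$$

**Passing to the square root.** Write $P(\mu+\Delta^{1/2}y)=\mathrm{He}\,P^\circ(y)$, so that $\|P^\circ\|^2=\mathbb E|P(\zeta_\star)|^2$. Then
$$\langle P,e^{2q'}\rangle=\big\langle P^\circ,\ \exp\big(-(\Delta^{1/2}\mu')\cdot z-\tfrac12z^\top\Delta'z\big)\big\rangle .$$
To check this, take $P=e^{\xi\cdot z}$. Then $P^\circ=e^{q(\xi)}e^{(\Delta^{1/2}\xi)\cdot z}$, and the identity reduces to $\mu-\Delta\mu'=2\mu'$ and $\Delta-\Delta\Delta'=2\Delta'$.

Let $b=(e^{2q'})_{\le d}$. By Lemma 2.1(c), $\|b\|\le Q^{C}$. By the same lemma, every $P$ satisfying the premise of (12) has $|\langle P,b\rangle|\le\beta:=Q^{C-c_0/2}$. The constant $C$ does not depend on $c_0$.

Split $b=b'+b''$ along the singular vectors of $\mathcal A$, with $b'$ corresponding to the singular values above $\tau_1$. Then $\|b''\|\le\beta$, and $b'$ is the image under $\mathcal A^*$ of a vector of norm at most $\|b\|/\tau_1$. Consequently, every $\Psi$ in the complexification of $\mathcal P_d\otimes\mathcal P_d$ satisfies
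$$|\langle\Psi,b\otimes b\rangle|\le\|b\|^2\tau_1^{-2}\|(\mathcal A\otimes\mathcal A)\Psi\|+2\beta\|b\|\|\Psi\|. \tag{13}$$

**Separating the mean from the covariance.** Take $\Psi=P(z+c_ez')$ with $P\in\mathcal H_{ej}$ and $j\le J$. Then
$$\langle\Psi,b\otimes b\rangle=\langle P,e^{2q'(z)+2q'(c_ez)}\rangle .$$
The exponent is $2(1+\mathrm i)W\theta_1$ for $e=1$, and $4W\theta_2$ for $e=2$. Since $W^j\ge j!$, the left side of (13) is at least $|\langle P,\theta_e^j\rangle|$.

Take $c_0$ large enough that $2^{d/2+1}\beta\|b\|\le Q^{-5}$. Then choose $\tau_0\le Q^{-5}$ with $Q^{2C}\tau_1^{-2}\sqrt{2\tau_0}\le Q^{-5}$. We obtain
$$\mathcal E_e(P)\le2\tau_0\|P\|^2\quad\Longrightarrow\quad|\langle P,\theta_e^j\rangle|\le2Q^{-5}\|P\|. \tag{14}$$

**Induction on the degree.** Let $\eta_j=\operatorname{dist}(\theta_e^j,S_{e,j})$, so that $\eta_0=0$. Let $v$ be the orthogonal projection of $\theta_e^j$ onto $\mathcal H_eS_{e,j-1}$. Multiplication by $\theta_e$ is a contraction, so $\|v\|\le1$ and $\|v-\theta_e^j\|\le\eta_{j-1}$.

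Write $v=v'+P$, where $v'\in S_{e,j}$ and $P$ lies in the span of the discarded eigenvectors. Then $P$ satisfies the premise of (14), and it is orthogonal to $v'$ in the estimated inner product. Hence
$$(1-\xi)\|P\|^2\le\langle P,v\rangle+\xi\|P\|=\langle P,\theta_e^j\rangle+\xi\|P\|\le(2Q^{-5}+\xi)\|P\|.$$
So $\eta_j\le\eta_{j-1}+3Q^{-5}$, which proves (6). ∎

## Appendix D. Steps 3 and 4: Amplification and Fitting

**Proof of Lemma 5.4.** *Moving to time $t+1$.* The mean of the component stays fixed, and $\Delta$ changes by $O(\sqrt n\,Q^{-5})$ in Frobenius norm. By Lemma 2.1(b), multiplication by $\theta_e$ changes by $O(\sqrt{nJ}\,Q^{-5})$ in operator norm on $\mathcal P_d$. It remains a contraction, and each $\theta_e^j$ with $j\le J$ moves by less than $Q^{-3}$. From now on, $\theta_e$ and $q'$ refer to time $t+1$. They satisfy (6) with error $\eta=2Q^{-3}$.

*Raising the accuracy.* Fix $\theta=\theta_e$. Choose $v_j\in S_{e,j}$ with $v_0=1$ and $\|v_j-\theta^j\|\le\eta$. The residuals $r_j=\theta v_{j-1}-v_j$ have norm at most $2\eta$. They lie in $\mathcal S$, even though $\theta$ is unknown.

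In a formal variable $w$, let $v(w)=\sum_{j=0}^Jv_jw^j$ and $r(w)=\sum_{j=1}^Jr_jw^j$. Modulo $w^{J+1}$ we have $(1-w\theta)v(w)=1-r(w)$. The usual Neumann series correction of an approximate inverse gives
$$\frac1{1-w\theta}=v(w)\sum_{m<M}r(w)^m+\frac{r(w)^M}{1-w\theta}.$$

Compare the coefficients of $w^j$. The left side gives $\theta^j$. The first term on the right gives an element of $\mathcal S^M\cap\mathcal H_{ej}$. The last term gives a sum of at most $J^M$ products $r_{j_1}\cdots r_{j_M}\theta^{j_0}$, each of degree at most $2J$. By Lemma 2.1(a),
$$\operatorname{dist}(\theta^j,\mathcal S^M\cap\mathcal H_{ej})\le\eta_M:=(M+1)^J(2J\eta)^M\le Q^{2\ln(M+1)-M}. \tag{15}$$

*Raising the degree.* By (1), $\|\Delta'\|\le1-c$. In one variable, for real $m$ and $|s|<1$,
$$\|e^{mz+sz^2/2}\|^2=(1-s^2)^{-1/2}e^{m^2/(1-s)}.$$
Hence $\|e^{q'(c'z)}\|\le Q^{O(1)}$ for some constant $c'>1$. The part of $e^{q'}$ above degree $M_1J$ therefore has norm at most $(c')^{-M_1J}Q^{O(1)}$. Choose $M_1$ to make this at most $\epsilon_2/3$.

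The remaining part of $e^{q'}$ is
$$\sum_{j+2j'\le M_1J}\frac{W^{j+j'}}{j!\,j'!}\,\theta_1^j\theta_2^{j'} .$$
Each monomial here is a product of $2M_1$ powers of $\theta_1$ or $\theta_2$ with exponents at most $J$. Replace each power by its approximation from (15). The result lies in $\mathcal W$. By Lemma 2.1(a), the total error is at most
$$e^{2W}(2M_1)^{M_1J/2}\big((1+\eta_M)^{2M_1}-1\big).$$
This is at most $\epsilon_2/3$ for a large enough constant $M$. By (3), some $f\in\mathcal W$ has $\mathrm{He}f$ within $2\epsilon_2/3$ of the square root of the density ratio in $L^2(\gamma)$.

*Evaluating the Hermite map.* We have $\|f\|\le2$, so $\mathbb E_{x,y\sim\gamma}|f(x+\mathrm iy)|^2\le4\cdot2^{M_1J}$. By Markov's inequality, $Q^{O(1)}$ vectors $y_l$ give $\|\widehat{\mathrm{He}}f-\mathrm{He}f\|_{L^2(\gamma)}\le\epsilon_2/3$ with probability $1-Q^{-10}$. ∎

**Proof of Lemma 5.5.** Each $\mathcal V$ consists of $\sqrt\gamma$ times polynomials of degree $O(J)$. By hypercontractivity, $Q^{O(1)}$ samples suffice to find the bases for all frames. Every feasible $G$ then has $|\int f_G-1|\le\epsilon_2$.

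Normalize the coefficient vector of each approximate square root to a unit vector $y_i$, which is supported on one block. Put
$$G^*=(1-\epsilon_2)\sum_i\omega_iy_iy_i^\top+\epsilon_2I/N',\qquad f^*=f_{G^*}.$$
Then $G^*$ is feasible and $\|f^*-p_{t+1}\|_1=O(\epsilon_2)$.

The vector $v(x)$ never vanishes, because $1\in\mathcal W$. The function $\ln(f_G(x)/\|v(x)\|^2)$ is concave and $(N'/\epsilon_2)$-Lipschitz in $G$. It takes values in $[-\ln(N'/\epsilon_2),0]$, an interval of length $O(J)$. By Hoeffding's inequality and a net of the feasible set, $Q^{O(1)}$ samples estimate its expectation within $\epsilon_2$, uniformly in $G$.

An $\epsilon_2$-approximate maximizer $\hat f$ therefore satisfies $\int p_{t+1}\ln(f^*/\hat f)\le3\epsilon_2$. Since $|\ln(f^*/\hat f)|=O(J)$, we get
$$\int\Big(\sqrt{f^*}-\sqrt{\hat f}\Big)^2\le\int\Big(f^*\ln\frac{f^*}{\hat f}-f^*+\hat f\Big)=O(J\epsilon_2).$$
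By Cauchy–Schwarz, $\|\hat f-p_{t+1}\|_1=O(\sqrt{J\epsilon_2})\le\epsilon_1$. ∎

## Appendix E. Proofs of the Main Theorems

**Proof of Theorem 3.3.** Lemma 5.3 treats the frame as fixed, whereas the algorithm computes its frames from data that depend on the weights. We resolve this by a coupling.

*Coarse weights.* Except with probability $kQ^{-3}/\rho\le Q^{-2}$, all $a_i\ge Q^{-3}$. We work on this event. Put $\chi=h^3Q^{-4}$, and take $\epsilon_1\le h^3/2$. Round each $a_i$ up to a multiple $\bar a_i$ of $\chi$. Let $\bar Z$ and $\bar p_t$ be the corresponding normalizer and mixtures. The weights of $\bar p_t$ are at least $\omega_o$, and
$$\|p_t-\bar p_t\|_1\le2Q^3\chi\le h^3/2,\qquad0\le\ln(\bar Z/Z)\le Q^3\chi .$$

*A reference run.* Draw $R^*=\bar ZR_0e^u$ with $u$ uniform in $[0,1]$. In each round perform only Step 1, on the exact record of $\bar p_t$. The law of this run depends on $a$ only through $\bar a$.

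The matrix $\Lambda$ changes by a factor less than $2$ per round. By Lemma 5.1, with probability $1-O(Q^{-2})$ the reference run maintains (5) and fits every component in every round. For each $t$ and $i$, let $\mathcal B_{t,i}$ be the set from Lemma 5.3 for the first frame that fits component $i$.

Condition on $(a_j)_{j\ne i}$. Given $\bar a_i$, the set $\mathcal B_{t,i}$ is independent of $a_i$. There are $1/\chi$ possible values of $\bar a_i$, and $a_i$ has density at most $1/\rho$. Hence
$$\Pr[a_i\in\mathcal B_{t,i}]\le\frac1\chi\cdot\frac{\chi Q^{-11}}\rho .$$
The sum of these probabilities over all $t$ and $i$ is at most $Q^{-3}$.

*Coupling the two runs.* Given $a$, the laws of $RZ$ and $R^*$ are within total variation distance $Q^3\chi$. We couple them maximally.

Suppose that the two runs have had the same records so far, that the reference run has succeeded so far, and that (4) holds at time $t$. By Lemma 5.2, their next records can be coupled to agree except with probability $Q^{-9}$. This coupling does not change the law of the reference run.

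When the records agree, the two runs have the same frames and coordinates. If also $RZ=R^*$ and $a_i\notin\mathcal B_{t,i}$ for all $i$, then Lemmas 5.3, 5.4 and 5.5 give (4) at time $t+1$, except with probability $O(Q^{-9})$.

By induction, $\|\hat p_T-p\|_1\le2\epsilon_1\le\epsilon$ with probability $1-O(Q^{-2})\ge1-\delta$. There are at most $Q^7$ rounds, and each takes time $Q^{O(1)}$. We abort any run that exceeds this budget.

*Sampling.* The output has the form $\sum_b\gamma_bP_b$, where the $\gamma_b$ are the frames and the $P_b\ge0$ are polynomials of degree $O(J)$. By hypercontractivity, $\sum_b\mathbb E_{\gamma_b}P_b^2\le Q^{O(1)}$. So replacing each $P_b$ by $\min(P_b,V)$ loses mass at most $\epsilon_1$, for some $V=Q^{O(1)}$. To sample, choose $b$ uniformly, draw $x\sim\gamma_b$, and accept with probability $\min(P_b(x),V)/V$. ∎

**Proof of Theorem 3.4.** Run the algorithm to time $T$. Draw $N$ more points from $p_T$, and compute $\hat g$ and $\hat H$ at each. By the proof of Lemma 5.2, these are accurate to $O(Q^{-10})$.

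The noise $s_T$ changes each covariance by $O(1)$ in Frobenius norm in the coordinates (5). So by (8), the hypothesis gives $d_{ij}^2\ge C'J$ for all $i\ne j$, with $C'$ as large as we wish.

Let $x$ be a point from component $i$. Claim B.1 gives $\sum_{j\ne i}\phi_j(d_{ij}^2+J)\le Q^{-10}$, and Gaussian concentration gives $\|x-\mu_i\|\le Q$. These bounds hold for all $N$ points with probability $1-Q^{-9}$. By (7),
$$\|\hat H-\Lambda_i\|_F+\|\hat g-u_i(x)\|=O(Q^{-10}).$$
Hence $\mathcal N(x+\hat H^{-1}\hat g,\hat H^{-1})$ is within $O(Q^{-9})$ of component $i$, both in parameters and in total variation.

Grouping nearby estimates therefore labels all $N$ points correctly. Output one estimate from each group, with the empirical frequency of the group as its weight. The weights are accurate to $\epsilon$ by Hoeffding's inequality. ∎
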